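\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Selecting inputs for all multivariate Sobol indices at once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The closed Sobol index of an output in $\R^k$ depends on a weight matrix $M$. We prove that, for every square integrable output and every $r$, one group of at most $(4k-1)r$ inputs has an index at least as large as that of every group of $r$ inputs, simultaneously for all positive semidefinite $M$. The inputs may be dependent, and their number plays no role. Some models require $(2k-1)r$ inputs. For functional outputs, the corresponding inequality between covariance operators holds with fewer than $8kr$ inputs, up to four times the $(k+1)$-th eigenvalue of the output covariance.

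\medskip
\noindent\textbf{R\'esum\'e.}
Pour toute sortie de carr\'e int\'egrable \`a valeurs dans $\R^k$, il existe un groupe d'au plus $(4k-1)r$ entr\'ees dont l'indice de Sobol ferm\'e majore celui de tout groupe de $r$ entr\'ees, quelle que soit la matrice de poids positive.
\end{abstract}

\section{Introduction}

A numerical model often has many more uncertain inputs than can be measured or kept in a reduced model. One purpose of global sensitivity analysis is to decide which of them to retain. For a scalar output the rule is simple: given a budget of $r$ inputs, retain the group with the largest closed \emph{Sobol index} \cite{sobol}, that is, the group which explains the largest share of the variance.

For an output in $\R^k$, a group $\bu$ explains a covariance matrix $C_\bu$, and such matrices are only partially ordered. Gamboa, Janon, Klein and Lagnoux \cite{gjkl13} introduced the indices $\Tr(MC_\bu)/\Tr(M\Sigma)$, where $\Sigma$ is the output covariance. They showed that invariance by isometries singles out $M=\Id_k$, which gives the index of \cite{lmm}. The choice $M=\Sigma^{-1}$ and functional outputs are studied in \cite{gjkl14}. However, $M$ encodes the units of the output and the use that will be made of it. A group that is optimal for one $M$ can be useless for another.

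In this note we show that inputs can be selected without choosing $M$. There is always a group $\bu$ of at most $(4k-1)r$ inputs such that $C_\bu-C_\bw$ is positive semidefinite for \emph{every} group $\bw$ of $r$ inputs. The inequality is exact, and only square integrability is assumed. The bound is optimal up to a constant factor, since $(2k-1)r$ inputs may be needed. The result comes from a property of Hilbert spaces. Given a $k$-dimensional subspace and finitely many closed subspaces, fewer than $4k$ of the latter have a sum that approximates each vector of the former at least as well as any one of them does. We also treat functional outputs, and we discuss computation and estimation.

The closest earlier results concern sums of matrices. For a linear model with independent inputs and $r=1$, our statement is the existence of a small \emph{volumetric spanner} \cite{hk,bmv}, and the maximal volume argument gives one of size $2k-1$ \cite{mo}. Spectral sparsification \cite{bss,chs} likewise compares a sum of positive matrices with a shorter one. These results do not give our inequality, because $C_{\bw\cup\bw'}$ need not dominate $C_\bw+C_{\bw'}$ when groups overlap or inputs are dependent. Column selection \cite{bdm} and simultaneous sparse approximation \cite{tgs} control an overall matrix norm of the error, whereas we compare each linear functional of the output with its own best approximation. Our proofs borrow the virtual noise relaxation of optimal design (see \cite{phm}), equilibrium conditions modelled on those of Kiefer and Wolfowitz \cite{kw}, the barrier method of \cite{bss}, and the log-determinant iteration of \cite{fhb}.

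\section{Definitions and main results}

\subsection{Preliminaries}

Let $X_1,\ldots,X_p$ be random inputs, with an arbitrary joint law. The output $Y=f(X_1,\ldots,X_p)$ takes values in a real separable Hilbert space $F$, for instance $\R^k$, and satisfies $\E\|Y\|^2<\infty$. A \emph{group} is a subset $\bu$ of $\{1,\ldots,p\}$. Its complement is ${\sim}\bu$, and $X_\bu=(X_i)_{i\in\bu}$. For $r\ge1$, we write $\W_r$ for the family of groups with at most $r$ elements.

Let $\Sigma$ and $C_\bu$ be the covariance operators of $Y$ and $\E(Y|X_\bu)$. If $L:F\to L^2(\Omega)$ is the operator $La=\ip{a}{Y-\E Y}$, and $P_\bu$ is the conditional expectation given $X_\bu$, then
\begin{equation}\label{e:cov}
\Sigma=L^*L,\qquad C_\bu=L^*P_\bu L .
\end{equation}
The eigenvalues of $\Sigma$, completed by zeros, are $\sigma_1\ge\sigma_2\ge\cdots$. We write $A\preceq B$ when $B-A$ is positive semidefinite, and $h\otimes h$ for the operator $x\mapsto\ip hx h$. By \eqref{e:cov}, $\bw\subset\bu$ implies $C_\bw\preceq C_\bu\preceq\Sigma$.

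\subsection{Dominating groups}

For $F=\R^k$, the $M$-index of \cite{gjkl13} is
\[
S^\bu(M;f)=\frac{\Tr(MC_\bu)}{\Tr(M\Sigma)} .
\]
We consider all $M\succeq0$ with $\Tr(M\Sigma)>0$. The matrix $M=a\otimes a$ gives the usual Sobol index of the scalar output $\ip aY$.

We say that $\bu$ \emph{dominates} a family $\W$ of groups if $C_\bw\preceq C_\bu$ for every $\bw\in\W$.

\begin{lemma}\label{l:basic}
Suppose that $F=\R^k$.
\begin{enumerate}
\item The group $\bu$ dominates $\W$ if and only if $S^\bu(M;f)\ge S^\bw(M;f)$ for all $M$ and all $\bw\in\W$.
\item If $\bu$ dominates $\W$ for the output $Y$, it does so for every affine function of $Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
The product of two positive semidefinite matrices has a nonnegative trace, which gives one implication in (i). For the other, take $M=a\otimes a$, and note that $\ip a{C_\bw a}=0$ when $\ip a{\Sigma a}=0$. For (ii), replacing $Y$ by $OY+c$ replaces each $C_\bu$ by $OC_\bu O^*$.
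\end{proof}

Maximizing the trace index does not produce dominating groups. Take independent standard Gaussian inputs and $Y=(2X_1+\cdots+2X_{p-1},\,X_p)$. For every size less than $p$, the best group for $M=\Id_2$ omits $X_p$. It explains nothing of the second coordinate, which a single input determines. The choice $M=\Sigma^{-1}$ also fails. For $m\ge2$ and $0<\eta<1/m$, the output
\[
Y=\Big(m^{-1/2}(X_1+\cdots+X_m),\ \sqrt{1-\eta}\,X_{m+1}+\sqrt\eta\,X_{m+2}\Big)
\]
has $\Sigma=\Id_2$. For every size up to $m+1$, the best group omits $X_{m+2}$, so it does not dominate $\W_2$.

\subsection{The size of a dominating group}

\begin{theorem}\label{t:main}
Let $\W$ be any nonempty family of groups, and let $k\ge1$.
\begin{enumerate}
\item If $\Sigma$ has rank at most $k$, in particular if $F=\R^k$, then $\W$ is dominated by the union of at most $4k-1$ of its members.
\item In general, there is a union $\bu$ of at most $8k-1$ members of $\W$ such that
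\[
C_\bw\preceq C_\bu+4\sigma_{k+1}\Id\qquad\text{for all }\bw\in\W .
\]
\end{enumerate}
Both statements also hold with each $C_\bv$ replaced by the total effect $\Sigma-C_{\sim\bv}$.
\end{theorem}

The proof is given in Section \ref{s:proof}. Point (ii) applies in particular to the kernel embeddings of the output used in \cite{daveiga}. It then covers all the nonlinear functions of the output in the reproducing kernel space.

\begin{corollary}\label{c:rank}
Suppose that $F=\R^k$.
\begin{enumerate}
\item For every $r$, there is a group $\bu$ of at most $(4k-1)r$ inputs such that
\begin{equation}\label{e:best}
S^\bu(M;f)\ge\max_{|\bw|\le r}S^\bw(M;f)\qquad\text{for all }M .
\end{equation}
\item There is one ranking of the inputs such that, for every $r$, the first $\min(p,16kr)$ inputs satisfy \eqref{e:best}.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), apply Theorem \ref{t:main} to $\W_r$ and use Lemma \ref{l:basic}. For (ii), let $\bu_j$ be the group obtained for $r=2^j$. List the elements of $\bu_0$, then the new elements of $\bu_1$, and so on, and put any remaining inputs last. If $r\le2^j<2r$, then $\bu_0\cup\cdots\cup\bu_j$ dominates $\W_r$ and has fewer than $4k\,2^{j+1}<16kr$ elements.
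\end{proof}

These orders of magnitude cannot be improved, even for independent inputs.

\begin{proposition}\label{p:lower}
Let $k,r\ge1$.
\begin{enumerate}
\item There is a model with independent inputs and output in $\R^k$ in which every group dominating $\W_r$ has at least $(2k-1)r$ elements.
\item For every summable sequence $\sigma_1\ge\sigma_2\ge\cdots\ge0$, there is a model with independent inputs and these eigenvalues in which the following holds. If $|\bu|<(k+1)r$ and $C_\bw\preceq C_\bu+\varepsilon\,\Id$ for all $\bw\in\W_r$, then $\varepsilon\ge\sigma_{k+1}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take disjoint blocks $\bw_1,\bw_2,\ldots$ of $r$ independent symmetric signs, and let $Z_j$ be the product of the signs in $\bw_j$. Then $\E(Z_j|X_\bu)$ equals $Z_j$ if $\bw_j\subset\bu$, and $0$ otherwise.

(i) Let $n=2k-1$. Choose unit vectors $b_1,\ldots,b_n\in\R^k$ with $\sum_jb_j\otimes b_j=(n/k)\Id_k$. For instance, give $\sqrt{k/2}\,b_j$ the coordinates $\cos(2\pi jl/n)$ and $\sin(2\pi jl/n)$ for $1\le l\le k/2$, together with $1/\sqrt2$ when $k$ is odd. Set $Y=\sum_{j\le n}Z_jb_j$. If $\bu$ does not contain $\bw_j$, then
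\[
\ip{b_j}{C_\bu b_j}\le\frac nk-1<1=\ip{b_j}{C_{\bw_j}b_j}.
\]
So a dominating group contains all $n$ blocks.

(ii) Use $k+1$ blocks. For $j>k+1$, let the $Z_j$ be centered orthonormal functions of one more independent uniform input. Set $Y=(\sqrt{\sigma_j}Z_j)_{j\ge1}\in\ell^2$. Some block $\bw_j$ is not contained in $\bu$, and the $j$-th diagonal entry of $C_{\bw_j}-C_\bu$ is $\sigma_j\ge\sigma_{k+1}$.
\end{proof}

For $k\ge2$, we do not know where the best factor lies between $2k-1$ and $4k-1$.

\section{Fewer than $4k$ subspaces are always enough}\label{s:proof}

Let $H$ be a real Hilbert space and $L:F\to H$ a compact operator. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $L^*L$, completed by zeros. Consider closed subspaces $H_1,\ldots,H_m$ of $H$, with orthogonal projections $P_1,\ldots,P_m$. For $J\subset\{1,\ldots,m\}$, denote by $P_J$ the projection on the closure of $\sum_{t\in J}H_t$.

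\begin{theorem}\label{t:hilbert}
Let $k\ge1$.
\begin{enumerate}
\item For every $\lambda>\sigma_{k+1}$, there is a set $J$ with $|J|<4k\lambda/(\lambda-\sigma_{k+1})$ such that
\[
L^*P_tL\preceq L^*P_JL+2\lambda\,\Id\qquad\text{for all }t .
\]
\item If $L$ has rank at most $k$, there is a set $J$ with $|J|\le4k-1$ such that $L^*P_tL\preceq L^*P_JL$ for all $t$. Equivalently,
\[
\mathrm{dist}\Big(y,\sum_{t\in J}H_t\Big)\le\min_{1\le t\le m}\mathrm{dist}(y,H_t)\qquad\text{for every $y$ in the range of $L$.}
\]
\end{enumerate}
\end{theorem}

To deduce Theorem \ref{t:main}, take for subspaces the ranges of the $P_\bw$, $\bw\in\W$. If $\bu$ is the union of the selected groups, then $P_J\preceq P_\bu$, and we conclude by \eqref{e:cov}, with $\lambda=2\sigma_{k+1}$ when $\sigma_{k+1}>0$. For total effects, use the projections $\Id-P_{\sim\bw}$, which also increase with $\bw$.

One may also take for the $H_t$ the spans of $r$ elements of a finite dictionary, orthogonal or not. Point (ii) then says that, on any $k$-dimensional space, projecting on a fixed set of at most $(4k-1)r$ elements is at least as accurate as best $r$-term approximation, vector by vector.

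The proof has two steps. We first solve a relaxed problem, in which vectors are weighted rather than selected. We then turn the weights into a selection.

\subsection{Weights at equilibrium}

In this subsection and the next, $F$ and $H$ are finite-dimensional. Fix unit vectors $h_1,\ldots,h_d\in H$ and $\lambda>0$. To weights $\nu\in[0,\infty)^d$ we associate the following positive semidefinite operators on $H$:
\begin{equation}\label{e:ops}
\begin{gathered}
A=\sum_{i}\nu_i\,h_i\otimes h_i,\qquad G=(\Id+A)^{-1},\qquad T=\Id-G=AG,\\
R=\lambda^{-1}A^{1/2}GLL^*GA^{1/2}.
\end{gathered}
\end{equation}
The operator $T$ is a relaxed projection on the span of the weighted vectors. With $\psi(x)=x/(1+x)$, the number $\Tr\,\psi(T+R)$ will bound the cost of replacing $T$ by a true projection. It is small as soon as weight is put only on the vectors whose constraint is tight.

\begin{lemma}\label{l:weights}
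Suppose that $\tau=\sigma_{k+1}/\lambda<1$. There are weights $\nu$ such that
\begin{enumerate}
\item $\ip{La}{h_i}^2\le\ip{La}{TLa}+\lambda\|a\|^2$ for all $a\in F$ and all $i$;
\item $\Tr\,\psi(T+R)<2k/(1-\tau)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set $b_i=L^*h_i$, $C=L^*TL+\lambda\,\Id$ and $\rho_i(\nu)=\ip{b_i}{C^{-1}b_i}$. Choose $K>\max_i\|b_i\|^2/\lambda$. If $\nu_i=K$, then $A\succeq K\,h_i\otimes h_i$, hence $T\succeq\frac K{1+K}h_i\otimes h_i$. It follows that
\[
C-b_i\otimes b_i\succeq\lambda\,\Id-\frac{b_i\otimes b_i}{1+K}
\]
is positive definite, so that $\rho_i(\nu)<1$. By Brouwer's theorem, the continuous map
\[
\nu\longmapsto\Big(\min\big\{K,\max\{0,\nu_i+\rho_i(\nu)-1\}\big\}\Big)_{i\le d}
\]
has a fixed point $\nu$ in $[0,K]^d$. No coordinate of this point equals $K$. Therefore
\begin{equation}\label{e:equil}
\rho_i(\nu)\le1\ \text{ for all } i,\qquad \rho_i(\nu)=1\ \text{ whenever }\nu_i>0 .
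\end{equation}
The first condition gives (i), by the Cauchy--Schwarz inequality.

We turn to (ii). Write $R=\lambda^{-1}UU^*$ with $U=A^{1/2}GL$. Since $G^{-1}U=A^{1/2}L$ and $\lambda\,\Id+U^*G^{-1}U=C$, the Woodbury identity gives
\[
(G+R)^{-1}-\Id=A-A^{1/2}LC^{-1}L^*A^{1/2}.
\]
The trace of the right-hand side is $\sum_i\nu_i(1-\rho_i(\nu))$, which vanishes by \eqref{e:equil}. Now $G+R=\Id-(T-R)$ is positive definite. Hence the eigenvalues $\theta_j$ of $T-R$ are less than $1$ and satisfy
\begin{equation}\label{e:balance}
\sum_j\frac{\theta_j}{1-\theta_j}=0 .
\end{equation}

The operator $LL^*$ is at most $\sigma_{k+1}\Id$ plus a positive semidefinite operator of rank at most $k$. Since $AG^2\preceq T$, we get
\begin{equation}\label{e:R}
R\preceq\tau T+R_1,\qquad R_1\succeq0,\quad\mathrm{rank}\,R_1\le k .
\end{equation}
In particular $T-R\succeq-R_1$, so at most $k$ of the $\theta_j$ are negative. Each of them contributes more than $-1$ to \eqref{e:balance}, while each positive $\theta_j$ contributes at least $\theta_j$. Thus the positive part $B$ of $T-R$ satisfies $\Tr\,B<k$.

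By \eqref{e:R}, $(1-\tau)T\preceq T-R+R_1\preceq B+R_1$, and so
\[
T+R\preceq(1+\tau)T+R_1\preceq\frac{1+\tau}{1-\tau}B+\frac2{1-\tau}R_1 .
\]
By Weyl's inequalities, the eigenvalues of $T+R$ other than the $k$ largest have a sum at most $\frac{1+\tau}{1-\tau}\Tr\,B$. As $\psi(x)\le\min(1,x)$, we obtain
\[
\Tr\,\psi(T+R)<k+\frac{1+\tau}{1-\tau}\,k=\frac{2k}{1-\tau}.\qedhere
\]
\end{proof}

\subsection{From weights to a selection}

The next lemma is a form of the lower barrier argument of \cite{bss}. We include its proof. If $q$ and $Q$ are quadratic forms and $q$ is positive definite, the eigenvalues and the trace of $Q$ \emph{relative to $q$} are those of its matrix in a $q$-orthonormal basis.

\begin{lemma}\label{l:barrier}
Let $\ell_1,\ldots,\ell_d$ be linear forms on a finite-dimensional space $V$, and let $Q=\sum_i\ell_i^2$. Let $\delta>0$, and suppose that the trace of $Q$ relative to a positive definite form $q$ is less than $1/\delta$. Then, for every $n\ge0$, the form $q-(n+1)\delta Q$ is positive definite on the common kernel of at most $n$ of the $\ell_i$.
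\end{lemma}

\begin{proof}
Let $\mu_j\ge0$ be the eigenvalues of $Q$ relative to $q$. Since $\delta\sum\mu_j<1$, the form $q'=q-\delta Q$ is positive definite. This settles the case $n=0$. We proceed by induction on $n$, and we may assume that $Q\ne0$.

The eigenvalues of $Q$ relative to $q'$ are $\mu_j'=\mu_j/(1-\delta\mu_j)$. Equip $V$ with the scalar product of $q'$, and write $\ell_i=\ip{v_i}{\cdot}$. Then $\sum_iq'(v_i)=\sum\mu_j'$ and $\sum_iQ(v_i)=\sum\mu_j'^2$. So some $v_i\ne0$ satisfies $Q(v_i)/q'(v_i)\ge\sum\mu_j'^2/\sum\mu_j'$. On $\ker\ell_i=v_i^\perp$, the trace of $Q$ relative to $q'$ is therefore at most
\begin{equation}\label{e:drop}
\sum\mu_j'-\frac{\sum\mu_j'^2}{\sum\mu_j'} .
\end{equation}
Using $\mu_j'=\mu_j+\delta\mu_j\mu_j'$ and the Cauchy--Schwarz inequality, we find
\begin{align*}
\Big(\sum\mu_j'-\sum\mu_j\Big)\sum\mu_j'
&=\delta\Big(\sum\mu_j\mu_j'\Big)\Big(\sum\mu_j\Big)+\delta^2\Big(\sum\mu_j\mu_j'\Big)^2\\
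&\le\delta\Big(\sum\mu_j\Big)\sum\big(\mu_j\mu_j'+\delta\mu_j\mu_j'^2\big)
=\delta\Big(\sum\mu_j\Big)\sum\mu_j'^2\le\sum\mu_j'^2 .
\end{align*}
Hence \eqref{e:drop} is at most $\sum\mu_j<1/\delta$. It remains to apply the induction hypothesis to $q'$ on $\ker\ell_i$.
\end{proof}

\begin{lemma}\label{l:round}
Take any weights in \eqref{e:ops}, and an integer $n$ with $n+1>2\,\Tr\,\psi(T+R)$. There are at most $n$ of the vectors $h_i$ such that the projection $P$ on their span satisfies
\[
L^*TL\preceq L^*PL+\lambda\,\Id .
\]
\end{lemma}

\begin{proof}
On $V=H\times F$, consider the forms $Q(z,a)=\ip z{Az}=\sum_i\nu_i\ip z{h_i}^2$ and
\[
q_0(z,a)=\|z\|^2-2\ip z{La}+\ip{La}{GLa}+\lambda\|a\|^2 .
\]
In the coordinates $z'=G^{-1/2}(z-GLa)$ and $a'=\sqrt\lambda\,a$, they become
\[
q_0+Q=\|z'\|^2+\|a'\|^2,\qquad Q=\big\|T^{1/2}z'+\lambda^{-1/2}A^{1/2}GLa'\big\|^2 .
\]
So $q_0+Q$ is positive definite, and the nonzero eigenvalues of $Q$ relative to it are those of $T+R$. The trace of $Q$ relative to $q=q_0+2Q$ is then $\Tr\,\psi(T+R)$.

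Apply Lemma \ref{l:barrier} with $\delta=2/(n+1)$. We get at most $n$ vectors $h_i$ such that $q_0(z,a)\ge0$ whenever $z$ is orthogonal to them. For $z=(\Id-P)La$, this reads
\[
\|(\Id-P)La\|^2\le\ip{La}{GLa}+\lambda\|a\|^2,
\]
which is the claim because $G=\Id-T$.
\end{proof}

\subsection{Proof of Theorem \ref{t:hilbert}}

Let $\tau=\sigma_{k+1}/\lambda$ and $n=\lceil4k/(1-\tau)\rceil-1$, so that $n<4k\lambda/(\lambda-\sigma_{k+1})$. Take a dense sequence $(a_j)$ in $F$ and fix an integer $D$. Let the $h_i$ be the nonzero vectors $P_tLa_j$, for $t\le m$ and $j\le D$, after normalization. Restrict $L$ to the span of $a_1,\ldots,a_D$, which does not increase $\sigma_{k+1}$. Replace $H$ by the span of the $h_i$ and of $La_1,\ldots,La_D$.

Lemmas \ref{l:weights} and \ref{l:round} give at most $n$ of the $h_i$, with projection $P$, such that
\[
\ip{La_j}{h_i}^2\le\|PLa_j\|^2+2\lambda\|a_j\|^2\qquad\text{for all $i$ and all $j\le D$.}
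\]
Each selected vector lies in some $H_t$, so $P\preceq P_J$ for a set $J$ with $|J|\le n$. Taking $h_i$ proportional to $P_tLa_j$, when this vector is nonzero, we obtain
\[
\|P_tLa_j\|^2\le\|P_JLa_j\|^2+2\lambda\|a_j\|^2\qquad\text{for all $t\le m$ and all $j\le D$.}
\]
There are finitely many sets $J$, so one of them occurs for infinitely many $D$. By density, it satisfies (i).

If $L$ has rank at most $k$, then $\sigma_{k+1}=0$, and (i) gives $|J|\le4k-1$ for every $\lambda>0$. One set $J$ occurs along a sequence $\lambda\to0$, and it satisfies (ii). \qed

\section{Computation and estimation}

In this section $F=\R^k$.

\subsection{A constructive selection}

Brouwer's theorem is the nonconstructive step above. At the price of a larger constant and of a tolerance $\eta>0$, it can be replaced by a sequence of semidefinite programs.

Suppose that $\Sigma$ is invertible. After a linear change of the output, $L^*L=\Id_k$. We may replace $H_t$ by $P_tL(\R^k)$, which leaves $L^*P_tL$ unchanged, and take $H$ finite-dimensional. The data are then the matrices $L^*P_sP_tL$. For independent inputs and two groups $\bw,\bw'$, this matrix is $C_{\bw\cap\bw'}$.

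Consider the operators $A=\sum_tA_t$, where $A_t\succeq0$ has its range in $H_t$. Call $A$ \emph{feasible} if
\begin{equation}\label{e:feas}
L^*(\Id+A)^{-1}L\preceq L^*(\Id-P_t)L+\eta\,\Id_k\qquad\text{for all }t .
\end{equation}
By Schur complements, these are linear matrix inequalities. Start from $A=\eta^{-1}\sum_tP_t$, which satisfies them strictly. Given the current operator $A^\circ$, set $G^\circ=(\Id+A^\circ)^{-1}$ and move to a feasible $A$ minimizing $\Tr(G^\circ A)$. Stop after the first move that lowers $\log\det(\Id+A)$ by less than $1/50$.

\begin{proposition}
The procedure stops after at most $1+50\,mk\log(1+m/\eta)$ semidefinite programs. Applied to the last operator $A$ with $\lambda=\eta$, the greedy selection of Lemmas \ref{l:barrier} and \ref{l:round} gives a set $J$ with $|J|<15k$ and
\[
L^*P_tL\preceq L^*P_JL+2\eta\,\Id_k\qquad\text{for all }t .
\]
\end{proposition}

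\begin{proof}
The quantity $\log\det(\Id+A)$ is nonnegative and starts below $mk\log(1+m/\eta)$. This bounds the number of moves.

Let $A^\circ\to A$ be the last move, and define $G$, $T$ and $R$ as in \eqref{e:ops}. The eigenvalues $\mu_j>0$ of $G^\circ(\Id+A)$ satisfy $\sum(\mu_j-1)\le0$, because $A^\circ$ is feasible, and $\sum\log\mu_j>-1/50$. So each of the nonnegative numbers $\mu_j-1-\log\mu_j$ is less than $1/50$. This forces $4/5<\mu_j<5/4$, whence
\[
G^\circ\preceq\tfrac54G,\qquad G\preceq\tfrac54G^\circ .
\]

The last program is convex and strictly feasible, so the constraints \eqref{e:feas} have positive semidefinite Lagrange multipliers. Split these into rank one terms $a_s\otimes a_s$, the term $s$ belonging to the constraint $t_s$. Set $y_s=La_s$ and $g_s=P_{t_s}y_s$. The optimality conditions are
\begin{gather}
\ip{y_s}{Gy_s}=\|y_s-g_s\|^2+\eta\|a_s\|^2,\label{e:kkt1}\\
\sum_s\ip h{Gy_s}^2\le\ip h{G^\circ h}\ \text{ for } h\in\bigcup_tH_t,\qquad
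\Tr(G^\circ A)=\sum_s\ip{y_s}{TGy_s}.\label{e:kkt2}
\end{gather}
For all $y,g\in H$, the relation $T+G=\Id$ gives
\begin{align*}
\|y-g\|^2-\ip y{Gy}+2\ip g{Gy}&=\ip{y-g}{T(y-g)}+\ip g{Gg}\\
&=\|g-Ty\|^2+\ip y{TGy}.
\end{align*}
By \eqref{e:kkt1}, both $\ip{g_s}{Gg_s}$ and $\ip{y_s}{TGy_s}$ are therefore at most $2\ip{g_s}{Gy_s}$.

The matrix with entries $\ip{g_s}{Gy_{s'}}$ has rank at most $k$. Its trace $x$ thus satisfies, by \eqref{e:kkt2},
\[
x^2\le k\sum_{s,s'}\ip{g_s}{Gy_{s'}}^2\le k\sum_s\ip{g_s}{G^\circ g_s}\le\tfrac52\,kx .
\]
Hence $x\le5k/2$, and $\Tr\,T=\Tr(GA)\le\frac54\Tr(G^\circ A)\le\frac52x\le25k/4$. Since $R$ has rank at most $k$, we get $\Tr\,\psi(T+R)\le k+\Tr\,T\le29k/4$.

Diagonalizing the $A_t$ puts $A$ in the form \eqref{e:ops}, with each $h_i$ in some $H_t$. Lemma \ref{l:round} applies with $n=15k-1$. We conclude by \eqref{e:feas}, which says that $L^*P_tL\preceq L^*TL+\eta\,\Id_k$.
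\end{proof}

The number and the size of these programs are polynomial in $m$, $k$ and $\log(1+1/\eta)$. For the family $\W_r$, $m$ is the number of groups of at most $r$ inputs.

\subsection{Pick-freeze estimation}

Suppose now that the inputs are independent. A dominating group can then be identified from the model runs that already serve to estimate the indices of the groups in $\W_r$.

For $\bw\in\W_r$, let $Y^\bw$ be the output obtained by keeping $X_\bw$ and redrawing the other inputs. From $N$ independent copies $(Y_i,Y_i^\bw)$ of $(Y,Y^\bw)$, form the symmetrized version of the estimator of \cite{gjkl14}:
\[
C_{\bw,N}=\frac1{2N}\sum_{i=1}^N\big(Y_i(Y_i^\bw)^*+Y_i^\bw Y_i^*\big)-\bar Y\bar Y^*,
\qquad\bar Y=\frac1{2N}\sum_{i=1}^N(Y_i+Y_i^\bw).
\]
For $J\subset\W_r$, set
\[
D_J=\sum_{\bv}\ \sum_{\bw\subset\bv}(-1)^{|\bv|-|\bw|}C_\bw,
\]
where $\bv$ runs over the groups contained in at least one member of $J$. Define $D_{J,N}$ by the same formula with $C_{\bw,N}$ in place of $C_\bw$. Among the sets $J$ with $|J|\le4k-1$, let $J_N$ minimize
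\[
\Delta_N(J)=\max_{\bw\in\W_r}\lambda_{\max}(C_{\bw,N}-D_{J,N}),
\]
and let $\bu_N$ be the union of its members. It has at most $(4k-1)r$ elements.

\begin{proposition}
Suppose that the inputs are independent and that $Y\in L^2(\Omega,\R^k)$. Then, almost surely, $\bu_N$ satisfies \eqref{e:best} for all large $N$.
\end{proposition}

\begin{proof}
The inner sum in $D_J$ is the covariance matrix of the Hoeffding component of $Y$ indexed by $\bv$. The range of $P_\bw$ is the orthogonal sum of the Hoeffding spaces indexed by the subsets of $\bw$. Hence $D_J=L^*P_JL$, and $D_J\preceq C_\bu$ when $\bu$ is the union of the members of $J$.

By the law of large numbers, $\Delta_N(J)$ converges almost surely to $\Delta(J)=\max_\bw\lambda_{\max}(C_\bw-D_J)$, for each of the finitely many $J$. So $J_N$ minimizes $\Delta$ for all large $N$. By Theorem \ref{t:hilbert}, this minimum is at most $0$. Therefore $C_\bw\preceq D_{J_N}\preceq C_{\bu_N}$ for every $\bw\in\W_r$, and Lemma \ref{l:basic} applies.
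\end{proof}

\end{document}
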